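\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{How many images does steerable de-noising need?\\ A sharp low-degree threshold for random image manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large image datasets can be de-noised by rotating similar images into register and averaging them, and the steerable graph Laplacian does so using all planar rotations at once. Such methods rely on comparing two noisy images. We ask whether more images can compensate once this comparison becomes unreliable. We study a Gaussian model of a rotationally-invariant manifold with $D$ coefficients per image, angular bandwidth $M\to\infty$, $K$ distinct views and signal-to-noise ratio $\rho=D^{-s}$, where $KM=D^\kappa$ and $\kappa>1$. Sample sizes are determined up to arbitrarily small powers of $D$. With unlimited computation, $K/\rho$ images are necessary and sufficient for $0<s<1$. For $s<1/2$, one diffusion step of the steerable graph Laplacian attains this bound. For $1/2<s<1$ and non-integer $2\kappa$, the threshold for low-degree polynomial estimators is instead
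\[
K^2M\,(\rho\sqrt D)^{-p},\qquad p=\lceil 2\kappa\rceil .
\]
Above it, a steerable affinity that compares two images through a network of other images gives any prescribed relative error in polynomial time. Below it, no polynomial of degree up to a small power of $D$ improves on the Wiener filter, to first order. The results also hold for heterogeneous multi-reference alignment with Gaussian signals and continuous rotations.
\end{abstract}

\section{Introduction}
Reducing the noise in a large collection of images, each with an arbitrary in-plane rotation, is a basic step in cryo-electron microscopy (cryo-EM). The linear approach is steerable principal component analysis followed by a Wiener filter~\cite{ZSS}. To exploit non-linear structure, Landa and Shkolnisky~\cite{LS} assumed that the clean images lie on a low-dimensional manifold closed under rotations, and introduced the \textit{steerable graph Laplacian}. This operator is built from the affinities
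\begin{equation}\label{eq:W}
W_{i,i'}(\alpha)=\exp\left\{-\Vert y_i-y_{i'}^{\alpha}\Vert^2/\varepsilon\right\},
\end{equation}
where $y^\alpha$ is the image $y$ rotated by $\alpha$. They argued that filtering $N$ images with $K$ eigenfunctions per angular frequency multiplies the noise power by about $K/N$. At signal-to-noise ratio (SNR) $\rho$, about $K/\rho$ images should then suffice. That calculation uses the eigenfunctions of the \emph{clean} Laplacian. In their experiments the method is well ahead of the Wiener filter over a wide range of noise levels, but falls behind it at $-20$dB.

There is a simple reason to expect a breakdown. If an image has $D$ coefficients of unit variance, the clean images contribute about $\rho D$ to the squared distance in~\eqref{eq:W}, while the noise makes it fluctuate by about $\sqrt D$. Two noisy images can thus be compared reliably only when $\rho\gg D^{-1/2}$. Comparing a noisy image with a \emph{known} clean image requires only $\rho\gg D^{-1}$, up to logarithms. Between these two levels, an image carries enough information to be located on the manifold, but not enough to be matched with another image. Can a large dataset still be de-noised efficiently in this range, and how large must it be?

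We answer this question for a Gaussian random manifold with $K$ distinct views and angular bandwidth $M$, when $KM$ exceeds $D$ by a power of $D$. Up to arbitrarily small powers of $D$, and away from the values of $KM$ at which $p$ jumps, low-degree polynomial estimators need
\begin{equation}\label{eq:Np}
N_p=\frac{K^2M}{(\rho\sqrt D)^{p}}
\end{equation}
images, where $p$ is the least integer with $KM<D^{p/2}$. A polynomial-time algorithm attains this number. Hence the law $K/\rho$ stops describing these estimators at $\rho=D^{-1/2}$. The required number of images jumps there by a factor $KM/\sqrt D$, and then grows like $\rho^{-p}$, with an exponent set by the size of the manifold.

The steerable graph Laplacian has been extended to other compact groups, and its convergence has been studied further in~\cite{RHCKS,HK,VHTAKM}. The noise analyses in~\cite{EW,LS} concern the case where noisy affinities stay close to clean ones. In multi-reference alignment (MRA), the dataset consists of shifts of one signal, or of several signals in the heterogeneous case. In fixed dimension a generic signal needs $\mathrm{SNR}^{-3}$ samples~\cite{PWBRS}, and a statistical transition in high dimension was found in~\cite{RBO}. Boumal et al.~\cite{BBLS} observed numerically that third moments efficiently separate only about $\sqrt M$ signals of length $M$. For discrete shifts of Gaussian signals, an algorithm that nearly reaches this number appears in~\cite{Wthesis}. For continuous rotations, Moitra and Wein~\cite{MW} handled a small power of $M$. Without symmetry, well-separated Gaussian mixtures can be clustered in polynomial time from polynomially many samples~\cite{LL,DK}, and low-degree lower bounds for clustering were proved in~\cite{EGV}. The closest result to ours is Wein's low-degree threshold for decomposing a random tensor~\cite{W23}, which corresponds to the condition $KM<D^{p/2}$. There the tensor is given exactly, so no sample size is involved. To our knowledge, the threshold~\eqref{eq:Np} was not previously known for a manifold or for heterogeneous MRA.

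We make three contributions, all in the model and scaling of Section~\ref{sec:setting}. First, we prove that for $\rho\gg D^{-1/2}$, a diffusion step of the steerable graph Laplacian built from the noisy images needs only the statistically optimal $K/\rho$ images. Second, for $D^{-1}\ll\rho\ll D^{-1/2}$, we construct a new steerable affinity that de-noises from $N_p$ images. Third, we prove that with fewer images no low-degree polynomial improves on the Wiener filter to first order. Here $\ll$ and $\gg$ stand for separation by a power of $D$.

Several tools are borrowed. Estimation by tensor networks, including networks built on expanders, comes from~\cite{MW,W23}, and our splitting of the coordinates is a form of color-coding~\cite{AYZ}. The lower bound follows the strategy of~\cite{SW,W23,SoW}, which expands in the hidden variables and solves a triangular system. The new step is a family of test functions that treats the sampling noise and the randomness of the manifold together while keeping the full effect of the rotations. It uses Good's root-of-unity formula for cumulants~\cite{Good}.

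Section~\ref{sec:main} describes the model and states the results. Section~\ref{sec:alg} summarizes the algorithm, Section~\ref{sec:example} works out two examples, and Section~\ref{sec:concl} discusses what remains open. The proofs are in the appendices.

\section{Setting and main results}\label{sec:main}

\subsection{The setting}\label{sec:setting}
As in~\cite{LS}, an image is represented by its coefficients in a steerable basis. We keep the angular frequencies $1,\dots,M$, with $\ell\geq1$ radial indices each. (For real images the negative frequencies are redundant, and we omit the radially symmetric part.) An image is thus a vector $x\in\mathbb C^D$ with $D=M\ell$. If $m_j$ is the angular frequency of coordinate $j$, rotation acts by
\[
(x^\theta)_j=e^{\imath m_j\theta}x_j .
\]

The views are indexed by a space $\Omega$ of one of the following two kinds. In both cases $d\geq 1$ is fixed, $n\geq3$ is an integer, and $K=n^d$.
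\begin{itemize}
\item \textit{Manifold model.} Here $\Omega=(\mathbb R/n\mathbb Z)^d$. We fix a smooth, even, positive-definite function $r:\mathbb R^d\to[0,1]$ supported in the unit ball, with $r(0)=1$, and regard it as a function on $\Omega$.
\item \textit{Class model.} Here $\Omega=(\mathbb Z/n\mathbb Z)^d$, and $r$ is the indicator of $0$.
\end{itemize}
Let $X=(X_1,\dots,X_D)$ consist of independent, centered, circular complex Gaussian fields on $\Omega$ with
\[
\E\, X_j(\omega)\overline{X_j(\omega')}=r(\omega-\omega').
\]
The clean images form the rotationally-invariant set
\[
\mathcal M=\{X(\omega)^\theta:\ \omega\in\Omega,\ \theta\in[0,2\pi)\}.
\]
In the manifold model, $\mathcal M$ is a smoothly parametrized torus of dimension $d+1$ with about $K$ uncorrelated views. In the class model it is a union of $K$ independent orbits, which is heterogeneous MRA with continuous rotations.

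We observe
\begin{equation}\label{eq:model}
y_i=\sqrt\rho\,x_i+\sqrt{1-\rho}\,z_i,\qquad x_i=X(\omega_i)^{\theta_i},\qquad i=0,\dots,N.
\end{equation}
The $\omega_i$ and $\theta_i$ are uniform, the $z_i$ are standard complex Gaussian vectors, and all of these are independent of each other and of $X$. The parameters of the model are known, but $X$, the views and the rotations are not. Since the images are exchangeable, it suffices to de-noise $y_0$. The relative error of an estimator $\hat x=\hat x(y_0,\dots,y_N)$ is
\[
\err(\hat x)=\frac1D\,\E\Vert\hat x-x_0\Vert^2,
\]
where the expectation includes $X$. The zero estimator has error $1$, and the Wiener filter $\sqrt\rho\,y_0$ has error $1-\rho$.

All results concern the limit
\begin{equation}\label{eq:scaling}
D\to\infty,\qquad M\to\infty,\qquad KM=D^{\kappa+o(1)},\qquad \rho=D^{-s+o(1)},
\end{equation}
with fixed $\kappa>1$ and $s>0$. The condition $\kappa>1$ says that there are many more views than radial indices. This is the case in which a manifold model is needed, since the views then fill the coefficient space of every angular frequency. Throughout, $\delta>0$ is an arbitrary fixed number.

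We first record what is possible with unlimited computation.

\begin{prop}\label{prop:stat}
Assume~\eqref{eq:scaling}. If $N\leq D^{-\delta}K/\rho$, or if $s>1$, then every estimator has error at least $1-o(1)$. If $s<1$ and $N\geq D^\delta K/\rho$, then the error of the posterior mean tends to zero.
\end{prop}

The proof uses standard arguments and appears in Appendix~\ref{app:stat}.

\subsection{The steerable graph Laplacian above the pairwise threshold}
Let $\tilde L$ be the normalized steerable graph Laplacian of the noisy images, with the self-affinities removed as recommended in~\cite{LS}. Applying $I-\tilde L$ to the coordinates of the data and rescaling gives
\begin{equation}\label{eq:sgl}
\hat x^{\mathrm{GL}}_j=\frac1{\sqrt\rho}\,
\frac{\sum_{i=1}^N\hat W^{(m_j)}_{0,i}\,y_{i,j}}{\sum_{i=1}^N\hat W^{(0)}_{0,i}},
\qquad
\hat W^{(m)}_{0,i}=\int_0^{2\pi}W_{0,i}(\alpha)e^{\imath m\alpha}d\alpha .
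\end{equation}
This is a single diffusion step, which we use in place of the spectral truncation of~\cite{LS}.

\begin{thm}\label{thm:sgl}
Assume~\eqref{eq:scaling} with $s<1/2$, and let $D^\delta K/\rho\leq N\leq D^{O(1)}$. If $\varepsilon=\rho D^{1-\gamma}$ with a sufficiently small fixed $\gamma>0$, then $\err(\hat x^{\mathrm{GL}})\to0$.
\end{thm}

Appendix~\ref{app:sgl} contains the proof. In view of Proposition~\ref{prop:stat}, the sample size predicted in~\cite{LS} is correct in this range, and its exponent cannot be improved.

\subsection{Network affinities below the pairwise threshold}\label{sec:net}
For $s>1/2$ we keep the form of~\eqref{eq:sgl}, but compare two images through many others.

A \textit{network} is a connected oriented graph $H$ without loops, with edge set $E$ and two distinguished vertices $o,o'$, called hubs. We write $U$ for the set of remaining vertices and put $V=U\cup\{o'\}$. An edge $e$ goes from $e^-$ to $e^+$. Give the edges disjoint sets of coordinates $J_e\subset\{1,\dots,D\}$. Give the vertices $v\in V$ disjoint batches $B_v\subset\{1,\dots,N\}$ of size $N_0=\lfloor N/|V|\rfloor$. The \textit{network affinity} of two images $y,y'$ is
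\begin{equation}\label{eq:netaff}
W^H(y,y')=\operatorname{Avg}\ \prod_{e\in E}\ \sum_{j\in J_e}\xi_{e^-,j}\,\overline{\xi_{e^+,j}},
\qquad \xi_o=y,\quad \xi_{o'}=y',\quad \xi_v=y_{i_v}^{\alpha_v}\ \ (v\in U).
\end{equation}
The average is over all $i_v\in B_v$ and all angles $\alpha_v$, for $v\in U$. Like~\eqref{eq:W}, this affinity is unchanged when $y$ and $y'$ are rotated together. Our estimator is
\begin{equation}\label{eq:netest}
\hat x^H_j=\frac1{A_jN_0}\sum_{i\in B_{o'}}\left[\frac1{2\pi}\int_0^{2\pi}W^H(y_0,y_i^\alpha)e^{\imath m_j\alpha}d\alpha\right]y_{i,j},
\end{equation}
where $A_j$ is the deterministic normalization in~\eqref{eq:A}. The orientation and the sets $J_e$ are chosen separately for each output coordinate $j$, and none of the sets contains $j$.

\begin{thm}\label{thm:upper}
Assume~\eqref{eq:scaling} with $1/2<s<1$. Let $p=\lfloor2\kappa\rfloor+1$ and $N\geq D^\delta N_p$. For every $\eta>0$ there is a graph $H$, independent of $D$, such that with suitable orientations and coordinate sets
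\[
\limsup_{D\to\infty}\ \err(\hat x^H)\leq\eta .
\]
The estimator is a polynomial of bounded degree in the data and their conjugates. It can be constructed and evaluated with a number of arithmetic operations polynomial in $N$ and $D$.
\end{thm}

We prove this in Appendix~\ref{app:upper}. The vertices in $U$ all have degree $p$, so each holds an empirical rotation-invariant moment of order $p$. In the variance, a vertex that is cut off from the rest of the network contributes the factor
\begin{equation}\label{eq:two}
\frac{KM}{D^{p/2}}+\frac{K^2M}{N(\rho\sqrt D)^p}.
\end{equation}
The first term is interference from distant parts of the manifold, which no amount of data removes. The second is sampling noise. Raising $p$ decreases the first term and increases the second, so we take the least $p$ for which the first is small.

\subsection{A matching lower bound}
The next theorem shows that~\eqref{eq:two} is not a feature of our particular estimator. An estimator has \textit{degree at most $R$} if each of its coordinates is a polynomial of total degree at most $R$ in the variables $y_{i,j}$ and $\overline{y_{i,j}}$. Its coefficients may depend arbitrarily on the parameters of the model.

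\begin{thm}\label{thm:lower}
Assume~\eqref{eq:scaling} with $s>1/2$. Let $p=\lceil2\kappa\rceil$ and $N\leq D^{-\delta}N_p$. There is a constant $c_0>0$ such that, uniformly over all estimators of degree at most $D^{c_0}$,
\[
\err(\hat x)\geq1-(1+o(1))\rho .
\]
\end{thm}

The proof occupies Appendix~\ref{app:lower}. The bound is attained by the Wiener filter, which ignores $y_1,\dots,y_N$. When $2\kappa$ is not an integer, Theorems~\ref{thm:upper} and~\ref{thm:lower} use the same $p$. For $1/2<s<1$, the best low-degree estimator then passes at $N_p$ from making no first-order use of the dataset to removing almost all of the noise.

\begin{remark}
Theorem~\ref{thm:lower} is an unconditional statement about polynomials. Bounds of this kind are commonly taken as evidence of computational hardness~\cite{SW,SoW}, but they do not prove it for all polynomial-time algorithms. In particular, the theorem does not formally cover exact spectral truncation.
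\end{remark}

\section{Algorithm summary and computational cost}\label{sec:alg}
The angular integrals in~\eqref{eq:netaff} and~\eqref{eq:netest} can be evaluated exactly. Call a labeling $(j_e)\in\prod_eJ_e$ \textit{admissible} if
\begin{equation}\label{eq:flow}
\sum_{e:\,e^+=v}m_{j_e}-\sum_{e:\,e^-=v}m_{j_e}=
\begin{cases}m_j,&v=o',\\0,&v\in U.\end{cases}
\end{equation}
In other words, the angular frequencies form a flow of value $m_j$ from $o$ to $o'$. Only admissible labelings survive the integration, so with $i_o=0$,
\begin{equation}\label{eq:explicit}
\hat x^H_j=\frac1{A_jN_0^{|V|}}\sum_{(i_v)\in\prod_{v\in V}B_v}\ \sum_{(j_e)\ \mathrm{admissible}}
y_{i_{o'},j}\prod_{e\in E}y_{i_{e^-},j_e}\,\overline{y_{i_{e^+},j_e}} .
\end{equation}
Let $F_j$ be the number of admissible labelings. Placing independent uniform points $\omega_v\in\Omega$ at the vertices of $H$, we set
\begin{equation}\label{eq:A}
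A_j=F_j\,\rho^{|E|+1/2}I_H,\qquad I_H=\E\prod_{e\in E}r(\omega_{e^-}-\omega_{e^+}).
\end{equation}
For large $n$, the number $K^{|V|}I_H$ is a positive constant that depends only on $H$ and $r$.

\begin{algorithm}[h]
\caption{De-noising by a network affinity}\label{alg}
\begin{algorithmic}[1]
\State Fix the graph $H$ of Appendix~\ref{app:graph}, and split $y_1,\dots,y_N$ into the batches $B_v$.
\For{$j=1,\dots,D$}
\State Choose an orientation and sets $J_e$ by Lemma~\ref{lem:flow}, and compute $A_j$.
\State Evaluate~\eqref{eq:explicit}.
\EndFor
\end{algorithmic}
\end{algorithm}

Step 4 costs $O(N^{|V|}D^{|E|})$ operations per coordinate. Step 3 does not involve the data and costs $D^{O(|E|)}$. The graph $H$ grows as $\delta$ or $\eta$ decreases, so these exponents are large. Algorithm~\ref{alg} establishes what is possible in polynomial time, and is not meant for practical use as it stands.

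\section{Example: Square images and periodic signals}\label{sec:example}

\subsection{Square images}
For images of side about $L$, take $M=\ell=L$ and $K=L^a$, where $a>1$ is not an integer. Then $p=\lfloor a\rfloor+2$. Up to arbitrarily small powers of $L$, the required numbers of images are as follows.
\begin{center}
\begin{tabular}{l|c|c}
SNR & unlimited computation & polynomial time\\ \hline
$L^{-1}\ll\rho\ll1$ & $K/\rho$ & $K/\rho$\\
$L^{-2}\ll\rho\ll L^{-1}$ & $K/\rho$ & $K^2L(\rho L)^{-p}$ (optimal for low degree)\\
$\rho\ll L^{-2}$ & impossible & impossible
\end{tabular}
\end{center}
At $\rho=1/L$ the last column jumps from $KL$ to $K^2L$.

\subsection{Periodic signals}
The class model with $\ell=1$ is heterogeneous MRA of $K=M^a$ periodic signals, with $a>0$. Let $M^{-1}\ll\rho\ll M^{-1/2}$. For $a<1/2$ we have $p=3$, and the threshold is $K^2M^{-1/2}\rho^{-3}$. For $1/2<a<1$ it is $K^2M^{-1}\rho^{-4}$, and each further factor $\sqrt M$ in $K$ adds one to the exponent of $1/\rho$. The barrier $K\approx\sqrt M$ observed in~\cite{BBLS} therefore appears in the de-noising problem as the first of an infinite sequence.

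\section{Conclusions and discussion}\label{sec:concl}
For Gaussian random manifolds with $\kappa>1$, pairwise steerable affinities give the optimal sample exponent as long as two noisy images can be compared. Below that level, efficient de-noising remains possible for all $s<1$, but low-degree estimators need many more images. We determined their sample exponent whenever $2\kappa$ is not an integer. The symmetry enters~\eqref{eq:Np} through the identity $K^2M=(KM)^2/M$. The manifold has about $KM$ resolution cells, and conservation of angular frequency saves one factor of $M$ at each vertex of a network.

Several questions remain. When $2\kappa$ is an integer, our two bounds differ by a factor $(\rho\sqrt D)^{-1}$. We have not treated $\kappa\leq1$, where principal components become useful. Our model has independent coordinates with a flat spectrum, whereas cryo-EM projections share common lines, which an algorithm may exploit. Finally, it would be valuable to reach $N_p$ with a spectral method whose cost is close to that of the steerable graph Laplacian.

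\begin{appendices}

\section{Proof of Proposition~\ref{prop:stat}}\label{app:stat}
In all the appendices $D$ is large, and $c,C$ are positive constants that depend only on fixed parameters. We often use the following \textit{forest bound}. If a multigraph has $t$ vertices and $g$ components, and independent uniform points of $\Omega$ are placed at its vertices, then
\begin{equation}\label{eq:forest}
\E\prod_{\text{edges }uv}r(\omega_u-\omega_v)\leq(C/K)^{t-g}.
\end{equation}
To see this, keep only the factors of a spanning forest and integrate out its leaves one at a time. The constant depends only on $r$.

\textit{Too few images.} Reveal all the $\omega_i$ and $\theta_i$. The coordinates become independent Gaussian problems. The covariance of $(y_{i,j})_i$ is at least $(1-\rho)I$, and the covariance of $y_{i,j}$ with $x_{0,j}$ has modulus $\sqrt\rho\,r(\omega_i-\omega_0)$. The expected explained variance of $x_{0,j}$ is therefore at most $\rho(1-\rho)^{-1}(1+CN/K)=o(1)$.

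\textit{The case $s>1$.} Reveal $X$, which makes the other images irrelevant, and put $f=\E[x_{0,j}\mid X,y_0]$. Let $x'$ be a fresh clean image drawn from the same $X$. Its conditional mean is zero, because its rotation is uniform. The mutual information of $x_0$ and $y_0$ given $X$ is at most $\rho D/(1-\rho)=o(1)$. By Pinsker's inequality, the laws of $(X,y_0,x_0)$ and $(X,y_0,x')$ are $o(1)$ apart in total variation. The variables $f$, $x_{0,j}$ and $x'_j$ have bounded fourth moments, so
\[
\E|f|^2=\E f\overline{x_{0,j}}-\E f\overline{x'_j}=o(1).
\]

\textit{Sufficiency.} Fix $\beta\in(0,1)$. Divide $\Omega$ into at most $C_\beta K$ cells of diameter at most $\beta$, and take a uniform grid of $\lceil M/\beta\rceil$ angles. Assign a cell and a grid angle to each image. For a given assignment, the arrays obtained by choosing one template per cell and rotating it accordingly form a subspace of dimension at most $C_\beta KD$. Let $\mathcal S$ be the union of these subspaces, of which there are at most $(C_\beta KM)^{N+1}$.

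Write $\mu=(\sqrt\rho\,x_i)_i$ and $Y=(y_i)_i$, and let $\mu^*$ and $\hat\mu$ be nearest points of $\mathcal S$ to $\mu$ and $Y$. The true assignment gives $\E\Vert\mu-\mu^*\Vert^2\leq C\beta\rho ND$. From $\Vert Y-\hat\mu\Vert\leq\Vert Y-\mu^*\Vert$ we obtain
\[
\Vert\hat\mu-\mu^*\Vert\leq2\Vert\mu-\mu^*\Vert+2\max_P\Vert P(Y-\mu)\Vert,
\]
where $P$ runs over the projections onto sums of two of the subspaces. By the chi-square tail bound, the maximum has second moment at most $C_\beta(KD+N\log(KM))$. The average relative error of $\hat\mu/\sqrt\rho$ is thus at most
\[
C\beta+C_\beta\left(\frac K{\rho N}+\frac{\log(KM)}{\rho D}\right)=C\beta+o(1).
\]
The posterior mean does at least as well, and its error is the same for every image. Since $\beta$ is arbitrary, the proof is complete.\qed

\section{Proof of Theorem~\ref{thm:sgl}}\label{app:sgl}
Take $\gamma<\min\{1/2-s,\ \delta/(d+1)\}$. Let $\pi_i(\alpha)$ be $W_{0,i}(\alpha)$ normalized so that $\sum_{i\geq1}\int\pi_i=1$. Then $\hat x^{\mathrm{GL}}=\rho^{-1/2}\sum_i\int\pi_i(\alpha)y_i^\alpha d\alpha$. Put
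\[
g_i(\alpha)=r(\omega_i-\omega_0)\,\frac1M\sum_{m=1}^M\cos\big(m(\theta_i+\alpha-\theta_0)\big),\qquad
w_i(\alpha)=e^{-2D^\gamma(1-g_i(\alpha))},
\]
and let $\pi^*_i$ be $w_i$ normalized in the same way. These weights depend only on the views and rotations.

The next three statements fail with probability smaller than any power of $1/D$.
\begin{enumerate}
\item All the $|y_{i,j}|$ and $|z_{i,j}|$ are at most $\log D$.
\item Uniformly in $i\geq1$ and $\alpha$, we have $\Vert y_0-y_i^\alpha\Vert^2=2D-2\rho Dg_i(\alpha)+O(\sqrt D\log D)$. This follows from Bernstein's inequality, conditionally on the views and rotations, on a grid of angles of mesh $D^{-3}$.
\item At least $cND^{-\gamma d}/K$ indices $i\geq1$ satisfy $|\omega_i-\omega_0|\leq D^{-\gamma}$. This follows from Chernoff's inequality.
\end{enumerate}
Since $\Vert\hat x^{\mathrm{GL}}\Vert\leq\rho^{-1/2}\max_i\Vert y_i\Vert$, the exceptional event contributes $o(1)$ to the error, and we work outside it.

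Statement 2 gives $\pi_i=(1+o(1))\pi^*_i$ uniformly. For the indices in statement 3, we have $w_i\geq c$ on an interval of length $D^{-\gamma}/M$. Hence $\sum_i\int w_i\geq cND^{-\gamma(d+1)}/(KM)$. Also $\int w_i\leq C/M$, because $g_i\geq1/2$ only on a set of measure $C/M$. It follows that
\begin{equation}\label{eq:weights}
\max_i\int\pi^*_i\leq\frac{CD^{\gamma(d+1)}K}{N}=o(\rho),\qquad
\sum_i\int\pi^*_i(1-g_i)=o(1).
\end{equation}
For the second bound, note that $w_i\leq\exp(-2D^{\gamma/2})$ wherever $1-g_i\geq D^{-\gamma/2}$.

Given the views and rotations, $\Vert x_i^\alpha-x_0\Vert^2$ has mean $2D(1-g_i(\alpha))$. By Jensen's inequality, the bound $\pi_i\leq2\pi^*_i$, and~\eqref{eq:weights}, the signal part $\sum_i\int\pi_ix_i^\alpha-x_0$ has mean squared norm $o(D)$.

For the noise part, fix $j$ and let $\pi_i^{(j)}$ be the normalized weights computed without coordinate $j$. They are independent of $(z_{i,j})_i$, and statement 1 gives $\pi_i=\pi_i^{(j)}(1+O(\varepsilon^{-1}\log^2D))$. Thus
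\[
\Big|\sum_iz_{i,j}\int\pi_ie^{\imath m_j\alpha}\Big|^2\leq2\Big|\sum_iz_{i,j}\int\pi_i^{(j)}e^{\imath m_j\alpha}\Big|^2+\frac{C\log^6D}{\varepsilon^2}.
\]
The first term on the right has mean at most $2\,\E\max_i\int\pi_i^{(j)}=o(\rho)$. The second is $o(\rho)$ because $\varepsilon^2\geq D$. Dividing by $\rho$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Construction of the network}\label{app:graph}
We need a graph of maximal degree $p$ that is hard to break into pieces, and that has many places at which to attach the hubs.

\begin{lem}\label{lem:graph}
Let $p\geq3$, $b\geq2$ and $0<\gamma<1/2$. There is a graph $\Gamma$ with $2b$ vertices of degree $p-1$, called terminals, and all other vertices of degree $p$, with the following properties.
\begin{enumerate}
\item[(a)] If deleting $a$ edges leaves $g$ components, then $a\geq(p/2-\gamma)(g-1)$. In particular, $\Gamma$ is connected.
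\item[(b)] For every non-empty vertex set $S$, the number of edges leaving $S$ plus the number of terminals in $S$ is at least $3$.
\end{enumerate}
\end{lem}

\begin{proof}
There is $h=h(p)>0$ for which $p$-regular graphs of arbitrarily large girth exist with at least $h|S|$ edges leaving every set $S$ of at most half the vertices. Indeed, a large random $p$-regular graph has this expansion with probability tending to one~\cite{B88}, and its girth exceeds any fixed number with probability bounded away from zero~\cite{B80}.

Put $a_0=b+pb/(2\gamma)$ and $R_0=2a_0/h$. Take such a graph $\Gamma_0$ whose girth exceeds $R_0+2$ and is so large that $\Gamma_0$ has $b$ edges at pairwise distances greater than $R_0$. Delete these edges to obtain $\Gamma$. Any two terminals are then more than $R_0$ apart in $\Gamma$.

The graph $\Gamma_0$ is $p$-edge-connected. To check this, let $S$ be non-empty and contain at most half the vertices. If $|S|\geq p/h$, expansion gives $p$ outgoing edges. Otherwise $S$ spans a forest, and at least $p|S|-2(|S|-1)\geq p$ edges leave it. This proves (b) for proper subsets, and the whole vertex set contains $2b\geq4$ terminals.

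Suppose that (a) fails. At most $a+b$ edges of $\Gamma_0$ join different components, so $pg/2\leq a+b<(p/2-\gamma)g+b$. Hence $g<b/\gamma$ and $a+b\leq a_0$. Let $S$ be the union of all components but a largest one. Expansion gives $|S|\leq R_0$. Therefore $S$ spans a forest in $\Gamma$, say with $f$ trees, and each tree contains at most one terminal. The number of edges of $\Gamma$ meeting $S$ is then at least
\[
(p|S|-f)-(|S|-f)=(p-1)|S|.
\]
Exactly $|S|-(g-1)$ of them were not deleted. Thus $a\geq(p-2)|S|+g-1\geq(p-1)(g-1)$, a contradiction.
\end{proof}

Since $\kappa>1$, the integer $p=\lfloor2\kappa\rfloor+1$ is at least $3$. Fix $\gamma\in(0,1/2)$ with $3\gamma\leq\min\{\delta,\ p/2-\kappa\}$, and an integer $b\geq2$ with $b(1-s)\geq p/2$. The graph $H$ consists of the two hubs and $k\geq3$ disjoint copies of $\Gamma$. In each copy, the same $b$ terminals are joined to $o$ and the other $b$ to $o'$. The constant $k$ is chosen at the end of the proof.

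The graph $H$ is $3$-edge-connected. A cut that separates the hubs meets the edges of every copy, counting its hub edges. Any other cut has at least three edges by (b).

\subsection{Choice of the coordinate sets}

\begin{lem}\label{lem:flow}
For large $M$ and every $j$, one can find in polynomial time an orientation of $H$ and disjoint sets $J_e$, none containing $j$, such that $F_j\geq cD^{|E|}M^{-|V|}$.
\end{lem}

\begin{proof}
Fix any orientation and consider signed integer flows $(\varphi_e)$ of value $m_j$ from $o$ to $o'$. Two edge-disjoint paths give such a flow with $|\varphi_e|\leq\lceil M/2\rceil$. The cycle space has rank $k_0=|E|-|V|$. Adding fundamental cycles with integer coefficients of size at most $M/(4k_0)$ produces at least $cM^{k_0}$ flows with $|\varphi_e|\leq M$.

By $3$-edge-connectivity, for any $e\neq e'$ some cycle contains $e$ but not $e'$. Each of the equations $\varphi_e=0$, $\varphi_e=\pm m_j$ and $\varphi_e=\pm\varphi_{e'}$ is therefore a non-trivial affine condition on the coefficients, and excludes $O(M^{k_0-1})$ flows. At least $cM^{k_0}$ flows remain, and a fraction at least $2^{-|E|}$ of them share the same signs. Orient $H$ by these signs. Choosing a radial index for each edge now gives at least $cM^{k_0}\ell^{|E|}=cD^{|E|}M^{-|V|}$ injective labelings that avoid $j$ and satisfy~\eqref{eq:flow}.

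Put each coordinate other than $j$ into a uniformly random set $J_e$. Each of these labelings lies in $\prod_eJ_e$ with probability $|E|^{-|E|}$. There are at most $D^{|E|}$ labelings, so the method of conditional expectations finds, in polynomial time, sets for which $F_j$ is at least its mean.
\end{proof}

\subsection{The first two moments}
Every monomial in~\eqref{eq:explicit} is invariant under rotating any $y_i$ with $i\geq1$, and transforms like $x_{0,j}$ under rotating $y_0$. The law of the noise is rotation-invariant, so we may take all $\theta_i=0$. Given the views, different coordinates are independent.

Let $\nu$ be the law of $\omega_{o'}-\omega_o$ when the points $(\omega_v)$ have density $I_H^{-1}\prod_er(\omega_{e^-}-\omega_{e^+})$. Within one monomial, different vertices carry different images and different edges carry different coordinates. Hence
\begin{equation}\label{eq:first}
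\E\,\hat x^H_j\,\overline{x_{0,j}}=\int r\,d\nu .
\end{equation}

For the second moment, take two choices of images $(i_v),(i'_v)$, with views $\omega_v,\omega'_v$, and two admissible labelings $(j_e),(j'_e)$. Let $S=\{v\in V:i_v=i'_v\}$. A given $S$ occurs for a fraction at most $N_0^{-|S|}$ of the choices. Put $\sigma_v=1$ for $v\in S\cup\{o\}$, and $\sigma_v=\rho\,r(\omega_v-\omega'_v)$ otherwise. Conditionally on the views, the output coordinate contributes $\sigma_{o'}$. By the fourth-moment formula for circular Gaussians, an edge $e=uv$ contributes
\begin{equation}\label{eq:edge}
\rho^2r(\omega_u-\omega_v)\,r(\omega'_u-\omega'_v)+\mathbf 1\{j_e=j'_e\}\,\sigma_u\sigma_v .
\end{equation}
These contributions multiply, because the sets $J_e$ are disjoint. Expand the product, and let $T\subset E$ be the set of edges at which the second term is taken. We call these edges \textit{cut}. Let $g(T)$ be the number of components of $H-T$ that do not contain $o$. Let $t_v$ be the number of cut edges at $v$, increased by one when $v=o'$. The term indexed by $(T,S)$ has three factors.

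\textit{Powers of $\rho$.} The exponent is $2|E|+1-\sum_{v\in S\cup\{o\}}t_v$.

\textit{Views.} There are $1+2|V|-|S|$ independent points. Every component of $H-T$ without $o$ has a vertex with $t_v\geq1$. Its two copies therefore share a point or are joined by a factor $r(\omega_v-\omega'_v)$. The two copies of the component of $o$ share $\omega_o$. By~\eqref{eq:forest}, the expectation over the views is at most $(C/K)^{2|V|-|S|-g(T)}$.

\textit{Labelings.} Choose the first labeling in $F_j$ ways. This fixes the second on $T$. Choose the second on the uncut edges outside a spanning forest of $H-T$. Then~\eqref{eq:flow} determines its frequencies on the $|V|-g(T)$ forest edges, which leaves $D/M$ choices for each. The number of pairs is at most $F_jD^{|E|-|T|}M^{g(T)-|V|}$.

Divide by $A_j^2$, using Lemma~\ref{lem:flow} and $I_H\geq cK^{-|V|}$. The term $(T,S)$ of $\E|\hat x^H_j|^2$ is at most
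\[
C(KM)^{g(T)}D^{-|T|}\rho^{-t_o}\prod_{v\in S}\frac{K}{N\rho^{t_v}} .
\]
The term $T=S=\emptyset$ is at most $1$. Indeed, $\sigma_{o'}\leq\rho$, and by translation invariance the two copies of $H$ integrate to $I_H^2$. Together with~\eqref{eq:first}, and provided that $K\leq N\rho$, this gives
\begin{equation}\label{eq:mse}
\E|\hat x^H_j-x_{0,j}|^2\leq2\int(1-r)\,d\nu+\frac{CK}{N\rho}+C\max_{T\neq\emptyset}Q(T),
\end{equation}
where
\[
Q(T)=(KM)^{g(T)}D^{-|T|}\rho^{-t_o}\prod_{v\in V}\left(1+\frac K{N\rho^{t_v}}\right).
\]

\subsection{The variance term}
Since $N\geq D^\delta N_p$, $s>1/2$ and $\kappa\geq(p-1)/2$, for every $t\leq p-1$ we have
\[
\frac K{N\rho^t}\leq D^{-\delta}\,\rho\sqrt D\cdot\frac{D^{(p-1)/2}}{KM}=o(1).
\]
In particular $K/(N\rho)\to0$. The factor of $o'$ in $Q(T)$ is at most $2\rho^{-(t_{o'}-1)}$, so each cut hub edge costs $(\rho D)^{-1}$ in total. The factor of a vertex of $U$ is at most $2$, unless all its $p$ edges are cut. In that case the vertex is a component by itself. Consequently, up to a constant, every component without a hub costs at most
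\[
KM\left(1+\frac K{N\rho^p}\right)\leq KM+D^{p/2-\delta}\leq\Theta,\qquad \Theta=D^{p/2-2\gamma}.
\]

Consider one copy of $\Gamma$. Suppose that $T$ contains $a$ of its inner edges and $a'$ of its hub edges, and that the inner cuts break it into $g$ pieces. At most $g-1$ pieces are detached from both hubs, unless $a'=2b$, when all $g$ are. Lemma~\ref{lem:graph}(a) gives $\Theta^{g-1}D^{-a}\leq D^{-2a\gamma/p}$, and the choice of $b$ gives $\Theta\leq(\rho D)^b$. The copy therefore contributes at most
\[
D^{-2a\gamma/p}(\rho D)^{-a'/2}.
\]
This equals $1$ when $a=a'=0$. Otherwise it is at most $D^{-\gamma'}$, where $\gamma'=\min\{2\gamma/p,\ (1-s)/3\}$.

One more factor $KM$ appears if $T$ separates $o'$ from $o$. In that case $T$ meets all $k$ copies. Hence, for $T\neq\emptyset$,
\[
Q(T)\leq C\max\{D^{-\gamma'},\ KM\,D^{-k\gamma'}\},
\]
which tends to zero if $k\gamma'>\kappa$.

\subsection{The bias term}
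In the class model, $\nu$ is the point mass at $0$ and the first term of~\eqref{eq:mse} vanishes. In the manifold model, place the hubs at $0$ and $\omega$. Let $\psi(\omega)$ be the integral of $\prod_er(\omega_{e^-}-\omega_{e^+})$ over the positions of one copy of $\Gamma$, where the product includes its hub edges. We use Lebesgue measure, so that $\psi$ does not depend on $n$ for large $n$. The function $\psi$ is continuous, non-negative and compactly supported, and $\psi(0)>0$. The density of $\nu$ is proportional to $\psi^k$.

Expanding each $r$ in its Fourier series on a large torus shows that $\psi$ has non-negative Fourier coefficients. Thus $\psi(\omega)\leq\psi(0)$, and equality makes $\omega$ a period of $\psi$. A non-zero period is impossible, since the support of $\psi$ is fixed and the torus is arbitrarily large. So $0$ is the only maximum of $\psi$, and $\nu$ converges weakly to the point mass at $0$ as $k\to\infty$.

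Choose $k\geq3$ with $k\gamma'>\kappa$ and $2\int(1-r)d\nu\leq\eta$. Then~\eqref{eq:mse} is at most $\eta+o(1)$, uniformly in $j$. The estimator has degree $2|E|+1$, and its cost was bounded in Section~\ref{sec:alg}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $R=\lfloor D^{c_0}\rfloor$, with $c_0$ small. The constants in this appendix do not depend on $R$. Adding images can only help, so we may assume $\delta<1/2$ and $N=\lfloor D^{-\delta}N_p\rfloor\geq R$. Fix a coordinate $j_*$ of frequency $m_*$, and put $\tau=x_{0,j_*}$. We show that every polynomial $f$ of degree at most $R$ satisfies
\begin{equation}\label{eq:corr}
|\E f\bar\tau|^2\leq(1+o(1))\rho\,\E|f|^2,
\end{equation}
uniformly in $j_*$. This gives $\E|f-\tau|^2\geq1-(1+o(1))\rho$, and hence the theorem.

We use Wick's formula~\cite[Chapter 3]{Janson}. For centered jointly Gaussian variables, the expectation of a product of Wick products is a sum over the perfect matchings of the variables in which no pair lies within one Wick product. Each matching contributes the product of $\E[\xi\xi']$ over its pairs. By multilinearity, the formula holds for complex variables.

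\subsection{Reduction to diagrams}
A \textit{leg} has a type $(j,+)$ or $(j,-)$. These stand for $y_j$ and $\overline{y_j}$, have frequencies $m_j$ and $-m_j$, and are called opposite. A \textit{word} $\alpha$ is a multiset of legs, and its frequency is the sum of theirs. Let $h_\alpha(y)$ be the Wick product of the legs for a standard complex Gaussian vector $y$. The products $\prod_{i=0}^Nh_{\alpha_i}(y_i)$ with at most $R$ legs span the polynomials of degree at most $R$.

Replace $f$ by the average of $e^{-\imath m_*\varphi_0}f(y_0^{\varphi_0},\dots,y_N^{\varphi_N})$ over all the angles. This preserves $\E f\bar\tau$ and does not increase $\E|f|^2$. Only those products remain in which $\alpha_0$ has frequency $m_*$ and every other word has frequency zero. For such $f$, neither side of~\eqref{eq:corr} changes if all the $\theta_i$ are set to zero, and we do so.

A \textit{diagram} $G$ consists of a \textit{root word} $\alpha_0$ of frequency $m_*$ and an unordered list of $v=v(G)\geq0$ non-empty words $\alpha_1,\dots,\alpha_v$ of frequency zero, with $|G|\leq R$ legs in total. The root word is non-empty, so $v+1\leq R$. A non-root word is \textit{light} if it has fewer than $p$ legs, and \textit{heavy} otherwise. A light word has at least two legs. Put $h_G=\prod_{i=0}^vh_{\alpha_i}(y_i)$.

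We construct a random variable $u$, symmetric in the indices $1,\dots,N$, such that
\begin{equation}\label{eq:cert}
\E\,h_G\bar u=\E\,h_G\bar\tau\quad\text{for all diagrams }G,\qquad \E|u|^2\leq(1+o(1))\rho .
\end{equation}
Then $\E f\bar\tau=\E f\bar u$, and~\eqref{eq:corr} follows from the Cauchy--Schwarz inequality. Note that $u$ may depend on the hidden variables. We test light words against the field $X$ and heavy words against the noise, in accordance with the two terms of~\eqref{eq:two}.

\subsection{The test functions}
We have $n\geq D^{(\kappa-1)/d-o(1)}$. For small $c_0$, the integer $n_0=\lfloor n/(2pR)\rfloor$ is therefore at least $R+2$. Let $\Omega_0\subset\Omega$ be the slab in which the first coordinate lies in $[0,n_0)$. Its relative measure is at least $1/(4pR)$. Choose shifts $\chi_{l,t}$, for $1\leq l\leq R$ and $1\leq t\leq p$, such that the slabs $\Omega_0+\chi_{l,t}$ are at mutual distances at least $R+2$. The restrictions of $X$ to different slabs are independent.

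For a light word $\alpha$ with $q$ legs, let $\zeta=e^{2\pi\imath/q}$ and $\beta_q=\E\,r(\omega)^q$, and define
\begin{equation}\label{eq:U}
U_l(\alpha)=\frac1{q\rho^{q/2}\beta_q}\ \operatorname*{Avg}_{\omega\in\Omega_0}\
{:}\prod_{\lambda\in\alpha}\Big(\sum_{t=1}^q\zeta^tX_\lambda(\omega+\chi_{l,t})\Big){:}\, .
\end{equation}
Here $X_\lambda$ is $X_j$ or $\overline{X_j}$ according to the type of the leg $\lambda$, and the colons denote the Wick product. The coefficient $\zeta^t$ is the same for both signs. Since $q<p$, we have $\beta_q\geq c/K$. Wick's formula gives
\begin{equation}\label{eq:Unorm}
\E|U_l(\alpha)|^2\leq\frac{q!\,q^q}{q^2\rho^q\beta_q^2}\operatorname*{Avg}_{\omega,\omega'\in\Omega_0}r(\omega-\omega')^q\leq CRK\rho^{-q}.
\end{equation}

Let $F$ be a diagram with root word $\alpha_0$, heavy words $\alpha_1,\dots,\alpha_k$, and light words $\alpha'_1,\alpha'_2,\dots$, listed in some fixed order. Write $\tilde h_\alpha=(1-\rho)^{-|\alpha|/2}h_\alpha$, and set
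\[
u_F=\frac1{|\operatorname{Aut}F|}\ \tilde h_{\alpha_0}(z_0)
\Bigg(\sum_{\substack{1\leq i_1,\dots,i_k\leq N\\ \text{distinct}}}\ \prod_{l=1}^k\tilde h_{\alpha_l}(z_{i_l})\Bigg)\prod_lU_l(\alpha'_l).
\]
The group $\operatorname{Aut}F$ consists of the permutations of the legs that preserve their types, the root word, and the partition into words.

The root factor, the sum in parentheses, and the individual $U_l$ are independent. Wick products with different multisets of types are orthogonal. Hence the $u_F$ are mutually orthogonal, and~\eqref{eq:Unorm} gives
\begin{equation}\label{eq:unorm}
\E|u_F|^2\leq(CR)^{|F|}\prod_{\alpha\text{ heavy}}N\prod_{\alpha\text{ light}}K\rho^{-|\alpha|}.
\end{equation}
We look for $u$ in the form $u=\sum_Fc_Fu_F$, with real coefficients.

\subsection{A triangular system}
Regard the legs of a diagram $G$ as distinct objects. A \textit{pattern} $P$ on $G$ has two parts. The first is a set of disjoint \textit{pairs}, each joining opposite legs in different words. The second is a partition of the remaining legs into \textit{blocks}, one of them designated as the root, which form the words of a diagram $G_P$. The \textit{clusters} of $P$ are the components of the graph whose vertices are the words of $G$ and whose edges are the pairs. We require the following.
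\begin{enumerate}
\item[(i)] The root block lies in the root word. Each heavy block lies in a non-root word, and each word contains at most one heavy block.
\item[(ii)] Each light block lies in one cluster, and each cluster contains at most one light block.
\item[(iii)] Every cluster contains a block.
\end{enumerate}
The weight of a cluster without a light block is $\E\prod r(\omega_i-\omega_{i'})$, with one factor for each of its pairs, where $i,i'$ index the words joined by the pair. The weight of a cluster with a light block of $q$ legs is
\[
\beta_q^{-1}\,\E\Big[\prod_{\text{pairs}}r(\omega_i-\omega_{i'})\prod_{\lambda\text{ in the block}}r(\omega_{i(\lambda)})\Big],
\]
where $i(\lambda)$ indexes the word containing $\lambda$. If $P$ has $a$ pairs, let $w(P)$ be $\rho^a$ times the product of the weights of its clusters.

For $S\subset\{1,\dots,v(G)\}$, let $G_S$ be the diagram formed by the root word and the words in $S$. Put $Z(G,S)=\E\prod_{i\geq1,\,i\notin S}h_{\alpha_i}(y_i)$.

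\begin{lem}\label{lem:pattern}
For every diagram $G$,
\[
\E\,h_G\bar u=\sum_SZ(G,S)\sum_{P\text{ on }G_S}w(P)\,c_{(G_S)_P}.
\]
\end{lem}

\begin{proof}
Condition on the views, fix the averaging points in~\eqref{eq:U}, and apply Wick's formula to $h_G\overline{u_F}$. Two legs of $F$ in different words have zero covariance. So every leg of $F$ is matched to a leg of $G$ of the same type, and the other legs of $G$ form pairs, each of weight $\rho\,r(\omega_i-\omega_{i'})$. The words of $F$ are mapped to blocks. A leg of $z_i$ can be matched only to a leg of $y_i$, and its weight $\sqrt{1-\rho}$ cancels against the normalization of $\tilde h$. This gives (i). The matching also determines the indices $i_1,\dots,i_k$.

Expand the sums over $t$ in~\eqref{eq:U}, so that each light leg is attached to a point in one of the slabs. The expectation over the views factorizes over the clusters. A cluster has at most $R$ words, and $r$ vanishes beyond distance $1$. Its contribution therefore vanishes unless all its light legs are attached to the same slab. In particular, they come from one light word of $F$, say with $q$ legs, and use the same $t$.

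By translation invariance, the expectation for this cluster does not depend on the point of attachment. If the cluster contains $q'$ of the $q$ legs, summing over $t$ gives the factor
\[
\sum_{t=1}^q\bar\zeta^{\,tq'}=\begin{cases}q,&q'=q,\\0,&1\leq q'<q.\end{cases}
\]
This proves (ii). The factor $q$ and the factor $\rho^{q/2}$ from the covariances cancel against~\eqref{eq:U}, which leaves the stated weight.

The clusters without a block are matched among themselves in an arbitrary way. If $S$ indexes the non-root words of the other clusters, the blockless clusters sum to $Z(G,S)$, and what remains is a pattern on $G_S$. Each pattern whose blocks form $F$ arises from exactly $|\operatorname{Aut}F|$ matchings, all of the same weight. Summing over $F$ proves the lemma.
\end{proof}

The target has a similar expansion. Regard $\bar\tau=\overline{X_{j_*}(\omega_0)}$ as one extra leg $*$, forming a Wick product by itself. A \textit{completion} of $G$ matches $*$ to a leg of type $(j_*,+)$ and arranges the other legs in opposite pairs. It defines a multigraph on the words, in which $*$ is attached to the root. Call $G$ \textit{connected} if this multigraph is connected for some completion. In this definition, pairs within one word are allowed.

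Let $B(G)$ be the part of Wick's formula for $\E h_G\bar\tau$ that comes from connected completions. Separating the component of the root gives
\[
\E\,h_G\bar\tau=\sum_SZ(G,S)B(G_S).
\]
There are at most $R^{|G|}$ completions, so~\eqref{eq:forest} yields
\begin{equation}\label{eq:B}
0\leq B(G)\leq(CR)^{|G|}\rho^{|G|/2}K^{-v(G)}.
\end{equation}
By Lemma~\ref{lem:pattern}, the identities in~\eqref{eq:cert} hold as soon as
\begin{equation}\label{eq:system}
\sum_{P\text{ on }G}w(P)\,c_{G_P}=B(G)\qquad\text{for all diagrams }G.
\end{equation}

\begin{lem}\label{lem:coef}
The system~\eqref{eq:system} has a solution that vanishes on diagrams that are not connected, and satisfies
\[
|c_G|\leq(CR)^{C|G|}\rho^{|G|/2}K^{-v(G)}.
\]
\end{lem}

\begin{proof}
Let $\Phi(G)$ be $|G|$ plus the number of legs in the root and heavy words, so that $|G|\leq\Phi(G)\leq2|G|$. The trivial pattern has no pairs and has the words of $G$ as its blocks. Its weight is $1$.

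Consider any pattern $P$, with $a$ pairs, and put $g=\Phi(G)-\Phi(G_P)$. Call a light block \textit{new} if it is not an entire word of $G$. By (ii), at most $a$ new blocks lie in clusters that have a pair. Every other new block is a proper part of a single word without pairs. The rest of that word is the root block or a heavy block, so the word is the root or is heavy. Let $a'$ be the number of new blocks of this second kind. By (i), the legs of the root and heavy blocks all lie in root or heavy words of $G$. Therefore
\[
g\geq2a+a'.
\]
A pattern is determined by its pairs and its new blocks, since the remaining legs of each word, if any, form one block. Thus $g\geq1$ for every non-trivial pattern, and~\eqref{eq:system} can be solved by induction on $\Phi$. Moreover, $P$ has at most $g$ pairs and at most $g$ new blocks, each with fewer than $p$ legs. So at most $(2R)^{(p+1)g}$ patterns have a given value of $g$.

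A cluster without pairs has weight $1$. A cluster of $t\geq2$ words has weight at most $C(C/K)^{t-1}$, by~\eqref{eq:forest}. Indeed, a light block ties the cluster to the origin, and the resulting extra factor $C/K$ offsets $\beta_q^{-1}$. By (iii), there are at most $v(G_P)+1$ clusters. Hence
\[
0\leq w(P)\leq C^g\rho^{(|G|-|G_P|)/2}K^{v(G_P)-v(G)}.
\]
Put $\tilde c_G=|c_G|\rho^{-|G|/2}K^{v(G)}$ and $\Lambda=(CR)^{p+1}$. From~\eqref{eq:B} and~\eqref{eq:system},
\[
\tilde c_G\leq\Lambda^{\Phi(G)}+\sum_{g\geq1}\Lambda^g\max_{F:\ \Phi(F)=\Phi(G)-g}\tilde c_F .
\]
Since $\frac14+\sum_{g\geq1}4^{-g}<1$, induction gives $\tilde c_G\leq(4\Lambda)^{\Phi(G)}$, which is the stated bound.

For the support, suppose that $c_G\neq0$. If $B(G)\neq0$, then $G$ is connected. Otherwise $c_{G_P}\neq0$ for some non-trivial $P$, and $G_P$ has a connected completion by induction. Add to it the pairs of $P$. Every block lies within one cluster, and every cluster contains a block, so the result is a connected completion of $G$.
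\end{proof}

\subsection{The norm of the solution}
Connectedness lets us use conservation of angular frequency at every word.

\begin{lem}\label{lem:count}
The number of connected diagrams with word sizes $q_0,q_1,\dots,q_v$, of sum $Q$, is at most
\[
(2R)^Q\,D^{(Q-1)/2}M^{-v}.
\]
\end{lem}

\begin{proof}
First choose the matching underlying a connected completion, in at most $R^Q$ ways. Besides the pair containing $*$, whose type is prescribed, it has $(Q-1)/2$ ordinary pairs.

If the matching comes from a diagram, the ordinary pairs alone connect the words. Otherwise some set of non-root words would be joined to the rest only through $*$. Its total frequency would be $m_*\neq0$, whereas each of its words has frequency zero.

Take a spanning tree of ordinary pairs. Each ordinary pair outside the tree has at most $2D$ choices of types. The zero-frequency conditions at the $v$ non-root words then determine the signed frequencies of the $v$ tree pairs, leaving at most $D/M$ choices for each.
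\end{proof}

The only connected diagram with one leg has root word $\{(j_*,+)\}$. Its coefficient is $\sqrt\rho$, and it contributes $\rho/(1-\rho)$ to
\[
\E|u|^2=\sum_Gc_G^2\,\E|u_G|^2.
\]
By~\eqref{eq:unorm} and Lemmas~\ref{lem:coef} and~\ref{lem:count}, the diagrams with sizes $q_0,\dots,q_v$ together contribute at most
\begin{equation}\label{eq:final}
(CR)^{CQ}\,\rho\,(\rho\sqrt D)^{q_0-1}
\prod_{i\geq1:\ q_i<p}\frac{D^{q_i/2}}{KM}\ \prod_{i\geq1:\ q_i\geq p}\frac{N(\rho\sqrt D)^{q_i}}{K^2M}.
\end{equation}
Since $p=\lceil2\kappa\rceil$, we can fix $\gamma>0$ with
\[
\gamma<s-\tfrac12,\qquad \gamma p<\kappa-\tfrac{p-1}2,\qquad \gamma p<\delta .
\]
Then $\rho\sqrt D\leq D^{-\gamma}$, and each light factor in~\eqref{eq:final} is at most $D^{-\gamma q_i}$. Each heavy factor is at most $D^{-\delta}(\rho\sqrt D)^{q_i-p}\leq D^{-\gamma q_i}$. There are at most $2^Q$ sequences of sizes with sum $Q$, and so
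\[
\E|u|^2\leq\frac\rho{1-\rho}+\rho\sum_{Q\geq2}(CR)^{CQ}D^{-\gamma(Q-1)}.
\]
Choose $c_0$ so small that $(CR)^C\leq D^{\gamma/4}$. The last sum is then $o(1)$. This proves~\eqref{eq:cert}, and with it the theorem.\qed

\end{appendices}

\end{document}
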